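# Best achievable limit bounds for stochastic approximation consensus with nonnegative weights on a line: The role of the link range

Claude

*Autonomous unpublished manuscript*

**Abstract.** The mean square error of stochastic approximation consensus decays like the step size, with a constant that depends on the network. We ask how small this constant can be made by choosing the digraph, when $N$ nodes lie on a line and each link spans at most $r$ positions. The weights are fixed, lie in $[0,1]$, and sum to at least one at each node that has a parent. The link noises are uncorrelated with unit variance. For undirected graphs and fixed $r$, the constant per node is at least of order $N$. We prove that, for large $N$ and $9\le r\le\ln N$, the optimum over digraphs lies between $N^{10^{-2r-1}}$ and $N^{2^{3-r/4}}$, up to powers of $\ln N$. The lower bound needs neither balance nor reversibility. The upper bound is attained by an explicit balanced digraph with 0–1 weights. Thus every positive power of $N$ can be beaten at a bounded range, no bounded range gives subpolynomial growth, and the least range that gives polylogarithmic growth has order $\ln\ln N$. The same bounds hold, with an extra factor $N$, for the best step size $\alpha/t$. They also hold for the steady-state deviation of noisy averaging, minimized over all stochastic matrices of bandwidth $r$.

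**Keywords:** Consensus; Stochastic approximation; Convergence rate; Network coherence; Nonreversible Markov chain

## 1. Introduction

Stochastic approximation (SA) lets a network reach consensus over noisy links by using a decreasing step size [1–3]. The dependence of its error on time is well understood, and asymptotic covariances were found in [4,5]. Tang and Li [6] showed that step sizes of order $t^{-\gamma}$ give a mean square error $O(t^{-\gamma})$, subject to a spectral condition when $\gamma=1$. For balanced digraphs, they bounded the limit constant through the eigenvalues of the symmetrized graph, with the aim of guiding network design. This leads to the design question itself: if links must be short, how small can the constant be?

The constant is an $H_2$ norm of the kind used to measure network coherence. Xiao, Boyd and Kim [7] minimized such a norm over symmetric weights. Bamieh et al. [8] proved that, for spatially invariant local feedback in one dimension, the variance per node grows linearly in $N$. Exact formulas are available for normal Laplacians [9] and, with a weighted error, for reversible weights [10].

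Direction is known to help. It can speed up noiseless convergence [12–14]. In the noisy case, Lin, Fardad and Jovanović [11] obtained order $\sqrt N$ with one-way nearest-neighbour links. They also reported numerically a fourth-root law for optimized gains under a control penalty. To our knowledge, the literature gives neither a polynomial lower bound for all nonnegative weights of bounded range, nor such weights with an arbitrarily small exponent. We prove both, with exponents that decay exponentially in the range.

- For every digraph of range $r$ with a spanning tree and normalized nonnegative weights, the constant per node is at least $cr^{-5}N^{10^{-2r-1}}$, provided that $N$ is large and $r\le\ln N$.
- For $9\le r\le\ln N$, an explicit balanced digraph with 0–1 weights and at most two parents per node achieves $N^{2^{3-r/4}}$, up to logarithms. Hence the least range that gives a polylogarithmic constant has order $\ln\ln N$.
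- Both bounds extend to the fast rate $1/t$, with an extra factor $N$. They also extend to the problem of [7], with symmetric matrices replaced by arbitrary stochastic matrices.

Both proofs study how often two independent random walks on the digraph collide. The construction starts from two counter-directed tracks, as in lifted Markov chains [13,14], and adds a sparse hierarchy of loops. That side branches can suppress collisions is known for combs [15]. The lower bound uses the restart device of PageRank and a variance estimate of Kipnis–Varadhan type [16,17]. Its new ingredient is an induction on the number of nearly independent lanes that fit side by side.

Section 2 sets up the problem, and Section 3 states the results. Section 4 gives examples, and Section 5 concludes. The proofs are collected in the Appendix.

We write $\mathbf 1$ for the all-ones vector, $\|\cdot\|$ for the 2-norm, and $\|\cdot\|_F$ for the Frobenius norm. The symbols $c$, $C$ and $N_0$ denote positive absolute constants, which may change between occurrences. The notation $x\lesssim y$ means $x\le C(\ln N)^Cy$. An interval is a set of consecutive integers.

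## 2. Problem formulation

Let $\mathcal G$ be a digraph on $\mathcal V=\{1,\dots,N\}$ with weight matrix $A=[a_{ij}]$, where $a_{ij}\ge0$ and $a_{ii}=0$. Node $j$ is a parent of $i$ if $a_{ij}>0$, and a source is a node without parents. Put $d_i=\sum_ja_{ij}$ and $L=\operatorname{diag}(d_i)-A$. The SA consensus algorithm is

$$x_i(t+1)=x_i(t)+a(t)\sum_ja_{ij}\big(x_j(t)+\omega_{ji}(t)-x_i(t)\big),\tag{1}$$

with a deterministic initial state and link noises $\omega_{ji}(t)$.

Suppose that $\mathcal G$ contains a spanning tree. Then there is a unique probability vector $\pi$ with $\pi^TL=0$, and the smallest real part $\lambda_2^*$ of the other $N-1$ eigenvalues of $L$ is positive. As in [6], let $J=\mathbf 1\pi^T$, and define the consensus error by $\delta(t)=(I-J)x(t)$.

Put $P_s=e^{-sL}$ and $Q=\operatorname{diag}\big(\sum_ja_{ij}^2\big)$, and define

$$H(\mathcal G)=\frac1N\int_0^\infty\|(P_s-J)Q^{1/2}\|_F^2\,ds,\qquad F(\mathcal G,\alpha)=\frac\alpha N\int_0^\infty e^{s/\alpha}\|(P_s-J)Q^{1/2}\|_F^2\,ds.\tag{2}$$

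The second quantity may be infinite. These are the limit constants of (1), in the sense of (3) and (4) below. Our goal is to minimize them over digraphs with short links.

## 3. Main results

The assumptions are as follows.

1. **Topology.**
   - (A1a) $\mathcal G$ contains a spanning tree.
   - (A1b) $0\le a_{ij}\le1$, and $a_{ij}=0$ whenever $|i-j|>r$.
   - (A1c) $d_i\ge1$ unless $i$ is a source.
2. **Step size.**
   - (A2) $a(t)=\alpha(t+t_0)^{-\gamma}$, with $\alpha>0$, $t_0\ge1$ and $\gamma\in(1/2,1]$.
3. **Noise.**
   - (A3) The vectors $(\omega_{ji}(t))_{i,j}$ form a martingale difference sequence with identity covariance.

We write (A1) for (A1a)–(A1c). Some normalization is necessary, since multiplying all weights by $\epsilon$ multiplies $H$ by $\epsilon$. Every 0–1 digraph of range $r$ with a spanning tree satisfies (A1), including leader-following ones.

Under (A1a), (A2) and (A3), a standard calculation (Lemma A.1) gives

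$$\lim_{t\to\infty}t^\gamma E\|\delta(t)\|^2/N=\alpha H(\mathcal G)\quad\text{if }\gamma<1,\tag{3}$$

$$\liminf_{t\to\infty}t\,E\|\delta(t)\|^2/N\ge F(\mathcal G,\alpha)\quad\text{if }\gamma=1.\tag{4}$$

In (4), the limit exists and equals $F(\mathcal G,\alpha)$ when $2\alpha\lambda_2^*>1$.

### 3.1. Lower limit bounds

**Theorem 3.1.** *Let $N\ge N_0$ and $1\le r\le\ln N$. For every digraph satisfying (A1) and every $\alpha>0$,*

$$H(\mathcal G)\ge c\,r^{-5}N^{10^{-2r-1}},\qquad F(\mathcal G,\alpha)\ge\frac{c}{r^7\ln N}\,N^{1+10^{-2r-1}}.\tag{5}$$

**Remark 3.1.** Undirected graphs do much worse than (5) requires. The Rayleigh quotient of $v_i=i-(N+1)/2$ gives $\lambda_2\le16r^3/N^2$, and $Q\succeq I/(2r)$. Hence $H\ge N/(64r^4)$. Finiteness of $F$ requires $2\alpha\lambda_2>1$, so $F\ge\alpha H\ge cN^3/r^7$.

### 3.2. Upper limit bounds

Let $N\ge N_0$ and $9\le r\le\ln N$. Set

$$k=\lfloor(r-5)/4\rfloor,\qquad w=2k+2,\qquad n=\lfloor N/w\rfloor,\qquad\kappa=N^{1/(2^k-1)},$$

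$$q_0=w\lceil\log_2N\rceil,\qquad q_d=q_0\,\kappa^{2^{d-1}}\quad(d\ge1).$$

Group the nodes, in order, into $n$ *columns* of $w$ or $w+1$ nodes. An arrow $i\to j$ means $a_{ij}=1$.

Begin with a directed cycle that runs from column 1 to column $n$ and back, using two nodes of each column. Its outward and return halves are called *tracks*. Give the interval $\{1,\dots,n\}$ depth 0, and apply the following rule to it.

**Splitting rule.** An interval $I$ of columns with depth $d$ is traversed by $2d+2$ tracks. If $|I|<q_d$, do nothing. Otherwise:

1. Split $I$ into consecutive intervals $I_-,I_1,\dots,I_{2d+2},I_+$, where $|I_j|=\lfloor|I|/q_d\rfloor$ and the lengths of $I_\pm$ differ by at most one. Call $I_1\cup\dots\cup I_{2d+2}$ the *wall* of $I$.
2. For each $j$, let $v$ be the node of the $j$th track in the first column of $I_j$. Add a directed cycle that starts at $v$, visits one unused node in each column of $I_j$ from left to right, visits another from right to left, and ends at $v$. Call it a *loop* with *junction* $v$. It adds two tracks to $I_j$.
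3. Apply the rule to $I_\pm$ with depth $d$, and to each $I_j$ with depth $d+1$.

Finally, insert the unused nodes of each column into the outward track of the first cycle, directly after its node in that column. Denote the resulting digraph by $\mathcal G_{N,r}$.

**Theorem 3.2.** *Let $N\ge N_0$ and $9\le r\le\ln N$. The digraph $\mathcal G_{N,r}$ is well defined, balanced and strongly connected. It satisfies (A1), and each node has one or two parents. There is an $\alpha\lesssim N$ with $2\alpha\lambda_2^*>1$ such that*

$$H(\mathcal G_{N,r})\lesssim N^{1/(2^k-1)},\qquad F(\mathcal G_{N,r},\alpha)\lesssim N^{1+1/(2^k-1)}.\tag{6}$$

*Here $1/(2^k-1)\le2^{3-r/4}$.*

Let $H^*(N,r)$ be the infimum of $H(\mathcal G)$ under (A1).

**Corollary 3.1.** *Let $N\to\infty$, and let $r_N$ be positive integers.*

*(i) $H^*(N,r_N)\le N^{o(1)}$ if and only if $r_N\to\infty$.*

*(ii) If $r_N\ge6\ln\ln N$, then $H^*(N,r_N)$ is at most a fixed power of $\ln N$. If $r_N\le0.2\ln\ln N$, it eventually exceeds every fixed power of $\ln N$.*

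**Remark 3.2.** The symmetrized graph of $\mathcal G_{N,r}$ satisfies (A1), so Remark 3.1 applies to it. An upper bound on $H$ that depends only on the symmetrized graph can therefore be too large by a factor $N^{1-o(1)}$.

**Remark 3.3.** The nodes of any connected graph can be ordered so that consecutive nodes are at most three hops apart [19]. Thus (6) is achievable on every connected network in which nodes within $3r$ hops can be linked directly. Conversely, rings and strips of fixed width can be numbered so that neighbours have bounded index difference, so Theorem 3.1 applies to them.

### 3.3. Averaging with a constant matrix

Consider $x(t+1)=\Gamma x(t)+z(t)$, where $\Gamma$ is row stochastic, $x(0)=0$, and $z$ is white noise with identity covariance. With $\Pi=I-\mathbf 1\mathbf 1^T/N$, the limiting mean square deviation from the average, per node, is

$$\Delta(\Gamma)=\frac1N\sum_{t\ge0}\|\Pi\Gamma^t\|_F^2.$$

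No further normalization is needed in this model.

**Theorem 3.3.** *Let $N\ge N_0$ and $1\le r\le\ln N$. Every stochastic matrix with $\Gamma_{ij}=0$ for $|i-j|>r$ satisfies*

$$\Delta(\Gamma)\ge c\,r^{-4}N^{10^{-2r-1}}.$$

*If $r\ge9$ and $L$ is the Laplacian of $\mathcal G_{N,r}$, then the doubly stochastic matrix $\Gamma=I-L/4$ satisfies $\Delta(\Gamma)\lesssim N^{2^{3-r/4}}$.*

## 4. Examples

**Example 4.1.** The directed ring has range 2 after folding. Its eigenvalues give $H=(N^2-1)/(12N)$. On the directed path, the entries of $P_s$ outside the source column are Poisson probabilities, and

$$H=\frac1N\sum_{i=2}^N\sum_{j=0}^{i-2}\binom{2j}{j}2^{-2j-1}\sim\frac23\sqrt{N/\pi}.$$

By comparison, (6) gives the exponents $1/3$, $1/7$ and $1/15$ at the ranges $13$, $17$ and $21$.

**Example 4.2.** Under $\dot x=-Lx$, an ordinary track node has transfer function $1/(1+z)$. A junction carrying a plain loop with $2p$ further nodes has transfer function

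$$\frac1{2+z-(1+z)^{-2p}}.$$

Both equal 1 at $z=0$. At $z=\mathrm i\pi/(2p)$, the gain of the junction tends to $1/3$ as $p\to\infty$, whereas the modulus of the gain of $2p$ ordinary nodes in series tends to 1. Thus a loop absorbs fluctuations whose period is comparable to its length. Its own nodes need smaller loops in turn. Each extra level costs two tracks and roughly halves the exponent in (6).

## 5. Conclusions

For static, normalized, nonnegative weights on a line, the best limit constant per node is $N^{\exp(-\Theta(r))}$ for large $r\le\ln N$, up to logarithmic factors. Balanced 0–1 digraphs already achieve this form, and polylogarithmic growth first becomes possible at a range of order $\ln\ln N$.

The bases of the exponentials in (5) and (6) differ, so the exact exponent for a given $r$ is not determined here. The lower bound relies on nonnegativity. It makes no claim about signed gains, time-varying weights or protocols with memory.

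## Appendix

Throughout, "the walk" is the continuous-time Markov chain that jumps from $i$ to $j$ at rate $a_{ij}$. Its transition matrix is $P_s$.

**Lemma A.1** (cf. [4,5]). *Under (A1a), (A2) and (A3), relations (3) and (4) hold. If $\gamma=1$ and $2\alpha\lambda_2^*>1$, the limit in (4) exists and equals $F(\mathcal G,\alpha)$.*

**Proof.** Let $\Phi(t,j)=\prod_{l=j}^{t-1}(I-a(l)L)$ and $s_j=\sum_{l=j+1}^{t-1}a(l)$. By (A3),

$$\frac{E\|\delta(t)\|^2}{a(t)}=\frac{\|\Phi(t,0)\delta(0)\|^2}{a(t)}+\sum_{j<t}a(j)\frac{a(j)}{a(t)}\|\Phi(t,j+1)(I-J)Q^{1/2}\|_F^2.$$

Put $\eta=0$ if $\gamma<1$, and $\eta=1/\alpha$ if $\gamma=1$. Then $\ln(a(l)/a(l+1))=(\eta+o(1))a(l+1)$. As $t\to\infty$, uniformly for bounded $s_j$,

$$a(j)/a(t)-e^{\eta s_j}\to0,\qquad\Phi(t,j+1)-P_{s_j}\to0.$$

The terms with $s_j\le S$ therefore form a Riemann sum for $\int_0^Se^{\eta s}\|(P_s-J)Q^{1/2}\|_F^2ds$. This proves the lower bounds.

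For $\lambda<\lambda_2^*$, choose an inner product on the range of $I-J$ in which $\langle v,Lv\rangle\ge\lambda\langle v,v\rangle$. Since $\sum a(l)^2<\infty$, we get $\|\Phi(t,j+1)(I-J)\|=O(e^{-\lambda s_j})$. Also $a(j)/a(t)=O(e^{(\eta+\epsilon)s_j})$ for every $\epsilon>0$. If $2\lambda_2^*>\eta$, the initial term therefore vanishes, and the terms with $s_j>S$ have a uniformly small sum for large $S$. ∎

Lemmas A.2–A.5 assume only (A1b), so that $d_i\le2r$. Put $T_0=N^{1/4}$ and

$$m_j=\frac1{T_0}\int_0^\infty e^{-s/T_0}\sum_iP_s(i,j)\,ds,\qquad h_i=\int_0^\infty e^{-s/(2T_0)}\sum_jP_s(i,j)^2\,ds,$$

$$g_i=1+m_i^2+h_i,\qquad f_{ij}=m_ia_{ij}.$$

For a set $S$, write $m(S)=\sum_{i\in S}m_i$, and similarly for $g$ and $h$. Then $m(\mathcal V)=N$ and

$$|S|\le g(S),\qquad m(S)\le g(S),\qquad m(S)^2\le|S|\,g(S).\tag{A.1}$$

Integration by parts gives $m^TL=(\mathbf 1-m)^T/T_0$, that is,

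$$\sum_j(f_{ij}-f_{ji})=(1-m_i)/T_0.\tag{A.2}$$

Let $Y$ be the walk with additional *restarts*, at rate $1/T_0$, to a uniformly chosen node. By (A.2), $m$ is stationary for $Y$. We write $\mathbf E_m$ for integration against the path measure of $Y$ with initial measure $m$. The measure of an event is called its *mass*.

**Lemma A.2.** *For all $j$ and $s$, $\sum_iP_s(i,j)\le8r^2(s+1)$. Moreover, $g(\mathcal V)\le Cr^3h(\mathcal V)$.*

**Proof.** The number of jumps by time $s$ is dominated by a Poisson variable of mean $2rs$. The exponential Markov inequality gives $P_s(i,j)\le e^{4rs-|i-j|/r}$. Hence the terms with $|i-j|>4r^2s$ contribute at most $4r$ to a column sum. There are at most $8r^2s+1$ other terms. This proves the first claim, and by Cauchy–Schwarz,

$$\Big(\sum_iP_s(i,j)\Big)^2\le2(8r^2s+1)\sum_iP_s(i,j)^2+32r^2.$$

Apply Jensen's inequality to $m_j$, and use $T_0^{-1}(s+1)e^{-s/T_0}\le2e^{-s/(2T_0)}$. This gives $\sum_jm_j^2\le Cr^2(N+h(\mathcal V))$. Finally, $P_s(i,i)\ge e^{-2rs}$ implies $h_i\ge1/(5r)$. ∎

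Put $\mathcal E(v)=\frac12\sum_{i,j}f_{ij}(v_i-v_j)^2$. The next estimate is standard [16,17].

**Lemma A.3.** *If $(\sum_im_i\zeta_iv_i)^2\le\nu\,\mathcal E(v)$ for all $v$, then $\mathbf E_m\big(\int_0^t\zeta(Y_s)ds\big)^2\le20t\nu$.*

**Proof.** Let $\mathcal L$ be the generator of $Y$, and let $\mathcal D(v)=-\langle v,\mathcal Lv\rangle_m\ge\mathcal E(v)$. Solve $u/t-\mathcal Lu=\zeta$. Then $\|u\|_m^2/t+\mathcal D(u)\le\sqrt{\nu\mathcal D(u)}$, so $\mathcal D(u)\le\nu$ and $\|u\|_m^2\le t\nu$. By Dynkin's formula,

$$\int_0^t\zeta(Y_s)ds=\frac1t\int_0^tu(Y_s)ds+u(Y_0)-u(Y_t)+M_t,$$

where the martingale satisfies $\mathbf E_mM_t^2=2t\mathcal D(u)$. By stationarity, the right side has $L^2$ norm at most $(3+\sqrt2)\sqrt{t\nu}$. ∎

Let $I\subset\mathcal V$ be an interval. A set $\Lambda\subset I$ is a *lane in $I$* if

$$f_{ij}+f_{ji}\le|I|^{-2}\qquad\text{for all }i\in\Lambda,\ j\in I\setminus\Lambda.$$

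A *window* is a set of $r$ consecutive nodes of $I$. The lane has *width at most $w$* if each window contains at most $w$ of its nodes. In Lemma A.5, $w$ denotes an arbitrary width.

An *interior cut* is a half-integer $x$ with at least $r$ nodes of $I$ on each side. The current of $\Lambda$ across $x$ is

$$\phi(\Lambda,x)=\sum_{i,j\in\Lambda,\ i<x<j}(f_{ij}-f_{ji}).$$

**Lemma A.4.** *If $\Lambda$ is a lane in $I$ and $x<x'$ are interior cuts, then*

$$|\phi(\Lambda,x)-\phi(\Lambda,x')|\le2r|\Lambda||I|^{-2}+(|\Lambda|+m(\Lambda))/T_0.$$

**Proof.** Sum (A.2) over $i\in\Lambda\cap(x,x')$. All neighbours of these nodes lie in $I$. The terms with $j\in\Lambda$ sum to $\phi(\Lambda,x')-\phi(\Lambda,x)$. There are at most $2r|\Lambda|$ other nonzero terms, each of modulus at most $|I|^{-2}$. ∎

The following lemma is the core of the lower bound.

**Lemma A.5.** *There is an absolute constant $C_0\ge2$ with the following property. Put $R=C_0r$ and $\theta_w=100^{-w}$. If $\ell=|I|\le\sqrt{T_0}$ and $\Lambda$ is a lane in $I$ of width at most $w$, then*

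$$m(\Lambda)\le R\,\ell^{-\theta_w}g(I).\tag{A.3}$$

**Proof.** We use induction on $w$. By (A.1), the claim is trivial when $\ell^{\theta_w}\le R$. For $w=0$, either $\ell<r$ or $\Lambda$ is empty, so the claim holds.

Let $w\ge1$ and $\Lambda\ne\emptyset$. Set

$$\bar g=g(I),\qquad\mu=m(\Lambda)/\bar g\le1,\qquad b=\lfloor\ell^{1/20}\rfloor,\qquad T=b^{12},\qquad\epsilon=Rb^{-\theta_{w-1}}\ge1/b.$$

If $b<2r$, we are in the trivial case, so assume $b\ge2r$. We will show that

$$\mu^5\le Cr^2\epsilon,\tag{A.4}$$

with $C$ independent of $C_0$. Since $\epsilon\le2R\ell^{-5\theta_w}$, this gives (A.3) as soon as $C_0^4\ge2C$.

*Step 1: blocks.* Partition $I$ into intervals $B$, called blocks, with $b\le|B|\le2b$. Put $m_B=m(\Lambda\cap B)$. Join $i,j\in\Lambda\cap B$ if $f_{ij}+f_{ji}>|B|^{-2}$, and call the connected components *pieces*. Every union of pieces is a lane in $B$.

A piece is *crossing* if it meets the first and the last window of $B$. Since links have length at most $r$, a crossing piece $K$ meets every window of $B$. Therefore $(\Lambda\cap B)\setminus K$ has width at most $w-1$, and the induction hypothesis gives

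$$m_B-m(K)\le\epsilon\,g(B).\tag{A.5}$$

Call $B$ *regular* if it has at most one crossing piece and $m_B\le b^2$. If $B$ has two crossing pieces, (A.5) gives $m_B\le2\epsilon g(B)$. If $m_B>b^2$, (A.1) gives $m_B\le2g(B)/b$. Hence

$$\sum_{B\text{ irregular}}m_B\le2\epsilon\bar g.\tag{A.6}$$

*Step 2: a coordinate with nearly constant drift.* Each link crosses at most $r$ cuts, so $\sum_x|\phi(\Lambda,x)|\le2r^2m(\Lambda)$. There are at least $\ell/2$ interior cuts of $I$, and $m(\Lambda)/\ell\le1/\mu$ by (A.1). Let $\phi$ be the current across an interior cut at which its modulus is smallest. Using Lemma A.4 and $T_0\ge\ell^2$, we obtain

$$|\phi|\le\frac{4r^2}\mu,\qquad|\phi(\Lambda,x)-\phi|\le\frac{4r}{\mu\ell}\quad\text{for every interior cut }x.\tag{A.7}$$

Choose an interior cut $x_B$ of each regular block $B$. A link that crosses $x_B$ has both ends in $B$. For $i\in\Lambda$, define

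$$V(i)=\sum_{B\text{ regular},\ x_B<i}m_B,\qquad D(i)=\sum_{j\in\Lambda}a_{ij}(V(j)-V(i)).$$

The function $D$ vanishes on irregular blocks.

Fix a regular block $B$ that meets $\Lambda$. For each of its pieces, define $\phi_K$ by $\sum_{i\in K}m_iD(i)=m_B\phi_K$. Then $\sum_K\phi_K=\phi(\Lambda,x_B)$. The difference $\phi_K-\phi(K,x_B)$ involves only links between distinct pieces, so

$$\sum_K|\phi_K-\phi(K,x_B)|\le2r/b.$$

A noncrossing piece has zero current across the first or the last interior cut of $B$. Apply Lemma A.4 in $B$ to each such piece, using $m_B\le b^2$ and $T_0\ge b^{40}$. This yields

$$\sum_{K\text{ noncrossing}}|\phi_K|\le Cr/b.$$

If $B$ has no crossing piece, (A.7) now gives $|\phi|\le Cr/(\mu b)$. If it has a crossing piece $K_0$, then $|\phi_{K_0}-\phi|\le Cr/(\mu b)$, and (A.5) applies to $K_0$. In both cases,

$$\sum_K|m_B\phi_K-\phi\,m(K)|\le\frac{Cr\,m_B}{\mu b}+2|\phi|\epsilon g(B)\le\frac{Cr^2\epsilon}\mu\,g(B).\tag{A.8}$$

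On each piece of a regular block, let $\zeta$ be $D$ minus its $m$-weighted average over that piece. Put $\zeta=0$ elsewhere. Define $e=D-\phi-\zeta$ on $\Lambda$, and $e=0$ outside $\Lambda$. By (A.6)–(A.8),

$$\sum_im_i|e_i|\le Cr^2\epsilon\bar g/\mu.\tag{A.9}$$

In a regular block, $|D|\le2rm_B$, so $\sum_{i\in B}m_i|\zeta_i|\le4rb^4$. Two nodes of a piece are connected by at most $2b$ links with $f_{ij}+f_{ji}>(2b)^{-2}$. Hence any function $v$ oscillates on a piece by at most $4b^{3/2}\mathcal E_B(v)^{1/2}$, where $\mathcal E_B$ is the part of $\mathcal E$ with both indices in $B$. Since $\zeta$ has mean zero on each piece, summing over at most $\ell/b$ blocks gives

$$\Big(\sum_im_i\zeta_iv_i\Big)^2\le Cr^2b^{10}\ell\,\mathcal E(v).\tag{A.10}$$

*Step 3: concentration.* Let $\Omega$ be the event that $Y$ stays in $\Lambda$ throughout $[0,T]$ and does not restart. Its mass is at most $m(\Lambda)$. Let $M_t$ be the compensated sum of the increments of $V$ over ordinary jumps with both ends in $\Lambda$. Then $\mathbf E_mM_t^2\le2rtb^4m(\Lambda)$. On $\Omega$, for $t\le T$,

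$$V(Y_t)-V(Y_0)-\phi t=M_t+\int_0^t\zeta(Y_s)ds+\int_0^te(Y_s)ds.$$

Apply Cauchy–Schwarz to the first two terms, with Lemma A.3 and (A.10) for the second. Apply (A.9) to the third. Since $b^5\sqrt T=T/b\le\epsilon T$,

$$\mathbf E_m\big[|V(Y_t)-V(Y_0)-\phi t|;\Omega\big]\le Crb^5\sqrt T\,\bar g+\frac{Cr^2\epsilon T\bar g}\mu\le\frac{C_1r^2\epsilon T\bar g}\mu\tag{A.11}$$

for an absolute constant $C_1\ge1$.

The event $\{Y_0\in\Lambda\}\setminus\Omega$ is covered by four events.

- A restart occurs. This has mass at most $m(\Lambda)T/T_0$.
- An ordinary jump from $\Lambda$ to $I\setminus\Lambda$ occurs. By stationarity, this has mass at most $2rT/\ell$.
- $Y_0$ is among the first or last $b^{13}$ nodes of $I$. By (A.1), this has mass at most $\sqrt{2b^{13}\bar g}$.
- The ordinary jumps cover a total distance of at least $b^{13}$. By Markov's inequality, this has mass at most $2r^2Tm(\Lambda)/b^{13}$.

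Since $\bar g\ge\ell\ge b^{20}$, these masses sum to at most $Cr^2\bar g/b$.

Let $\Lambda^\circ$ consist of the nodes $j\in\Lambda$ that lie in regular blocks and have $m_j\ge\mu/8$. By (A.6) and stationarity, the event $\{Y_t\in\Lambda\setminus\Lambda^\circ\}$ has mass at most $2\epsilon\bar g+m(\Lambda)/8$.

The losses listed so far total at most $C_2r^2\epsilon\bar g+m(\Lambda)/8$, with $C_2$ absolute. If $\mu\le8C_2r^2\epsilon$, then (A.4) already holds. Otherwise the losses are at most $m(\Lambda)/4$. Put

$$\beta=4C_1r^2\epsilon T/\mu^2,\qquad S_{i,t}=\{j\in\Lambda^\circ:|V(j)-V(i)-\phi t|\le\beta\}.$$

By (A.11), deviations larger than $\beta$ cost a further mass of at most $m(\Lambda)/4$. Paths without a restart have transition kernel $e^{-t/T_0}P_t\le P_t$. Therefore

$$\sum_{i\in\Lambda}m_iP_t(i,S_{i,t})\ge m(\Lambda)/2\qquad(0\le t\le T).\tag{A.12}$$

*Step 4: collisions.* On a regular block, $V$ takes its values at the endpoints of an interval of length $m_B\le b^2$. These intervals have disjoint interiors. Hence $m(S_{i,t})\le2\beta+2b^2\le4\beta$, and so $|S_{i,t}|\le32\beta/\mu$. Cauchy–Schwarz in (A.12), with $\sum_{i\in\Lambda}m_i^2\le\bar g$, gives

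$$\frac{\mu^2\bar g^2}4\le\frac{32\beta}\mu\,\bar g\sum_{i\in\Lambda}\sum_jP_t(i,j)^2.$$

The integral of the double sum over $[0,T]$ is at most $2h(\Lambda)\le2\bar g$. Thus $\mu^3\le256\beta/T$, which is (A.4). ∎

Lemmas A.6–A.8 concern $\mathcal G_{N,r}$, with the notation of Section 3.2.

**Lemma A.6.** *(i) No interval of depth $k$ is split, and each column contains at most one junction.*

*(ii) For each integer $1\le\ell\le n/q_0$, there is a nonempty set $M$ of junctions with the following properties.*

- *The loop at each $v\in M$ spans between $\ell$ and $3\ell$ columns, and these columns contain no other node of $M$.*
- *Call two nodes near if, ignoring directions, they are joined by a path with at most one interior node in $M$. The number $\Theta$ of ordered near pairs, including equal pairs, satisfies $\Theta\lesssim\kappa\ell N$.*

**Proof.** (i) An interval of depth $k$ has length at most

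$$\frac n{q_0\cdots q_{k-1}}\le N\kappa^{1-2^{k-1}}=\kappa^{2^{k-1}}<q_k,$$

so it is not split. The wall of a split interval $I$ of depth $d$ has at most $w|I|/q_d\le|I|/\log_2N$ columns. Hence $|I|/3\le|I_\pm|\le|I|/2$. In particular, the first and last columns of an interval never belong to a later wall. This proves the claim about junctions.

(ii) Let $n_d$ count the columns that lie in some interval of depth $d$. Each column lies in at most $\log_2N$ split intervals of a given depth. Therefore $n_{d+1}\le n_dq_0/q_d$, and induction gives

$$q_dn_d\le q_0\kappa n\qquad(0\le d\le k).\tag{A.13}$$

Follow the recursion from $\{1,\dots,n\}$, but stop at each interval whose length is less than $3q_d\ell$, where $d$ is its depth. Call these intervals *cells*. They partition the columns, and (A.13) gives

$$\sum_{\text{cells}}|I|^2\le\sum_{d=0}^k3q_d\ell n_d\lesssim\kappa\ell N.\tag{A.14}$$

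A cell is *marked* if $|I|\ge q_d\ell$. Such a cell is split in the construction, and the $2d+2$ loops created at that step span between $\ell$ and $3\ell$ columns. Let $M$ consist of their junctions, over all marked cells. The first property follows.

A cell of the form $I_\pm$ is marked, because $|I_\pm|\ge|I|/3$. So is the initial interval, if it is a cell. Thus every interval subdivided in this procedure begins and ends with a marked cell. A run of consecutive unmarked cells therefore consists of parts $I_j$ of one wall, and has at most $w$ members.

Within the columns of a wall, the graph consists of $2d+2$ disjoint track segments, with cycles hanging from single nodes. A path that crosses the wall must traverse one whole segment, including its junction. Hence a path that crosses a marked cell meets $M$ in that cell.

It follows that at most $2w+1$ cells lie strictly between two near nodes. Using $2xy\le x^2+y^2$, we get $\Theta\le(4w+5)(w+1)^2\sum_{\text{cells}}|I|^2$. Now apply (A.14). ∎

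Let $\tau_j$ and $\tau_M$ denote hitting times of the walk. We use two identities for irreducible chains with uniform stationary law [20, Ch. 2]. First, the expected time spent at $i$ before $\tau_j$, starting from $i$, equals $(E_i\tau_j+E_j\tau_i)/N$. Second,

$$\int_0^\infty\Big(P_s(i,j)-\frac1N\Big)ds=\frac1N\Big(\frac1N\sum_lE_l\tau_j-E_i\tau_j\Big).\tag{A.15}$$

**Lemma A.7.** *(i) For all $i,j$, $E_i\tau_j+E_j\tau_i\le wN$.*

*(ii) Consider a loop that spans $p$ columns. Let $\tau$ be the time that the walk takes to reach the junction from the first node after it. If $10wp|\xi|\le\pi$, then $E(1-\cos\xi\tau)\ge(p\xi)^2/25$.*

**Proof.** The cycles are glued at single nodes in a tree pattern. A walk that leaves a cycle therefore re-enters it at the same node.

(i) Let $i\ne j$ lie on one cycle. At $i$, the walk takes the arrow of that cycle at rate 1. After doing so, it hits $j$ before returning to $i$. The first identity gives $E_i\tau_j+E_j\tau_i\le N$. Any two nodes are linked through at most $2k+1$ cycles, and expected hitting times satisfy the triangle inequality.

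(ii) The total times spent at the $2p$ nodes of the loop other than its junction are independent exponential variables of mean 1. Thus $\Pr(\tau\le p)\le e^p2^{-2p}<0.7$.

Each attached loop is entered once on average. By induction, $E\tau$ equals the number of nodes on the loop and its descendants, excluding the junction. This number is at most $wp$, so $\Pr(\tau>10wp)\le0.1$.

With probability at least $1/5$, we therefore have $p|\xi|\le|\xi|\tau\le\pi$. The claim follows from $1-\cos x\ge2x^2/\pi^2$ on $[0,\pi]$. ∎

**Lemma A.8.** *Let $\mathcal R(\xi)=\int_0^\infty e^{-\mathrm i\xi s}(P_s-J)ds$. For $\mathcal G_{N,r}$,*

$$\sup_{\xi\in\mathbb R}\|\mathcal R(\xi)\|\lesssim N,\qquad\int_0^\infty\|P_s-J\|_F^2\,ds\lesssim\kappa N.$$

**Proof.** The digraph is a connected union of directed cycles with distinct arrows, so it is balanced and $I-J=\Pi$. For $\xi\ne0$, we have $\mathcal R(\xi)=(\mathrm i\xi+L)^{-1}\Pi$. Put $\xi_0=1/(2wN)$ and $\xi_1=1/(10w)$.

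*Low frequencies.* By (A.15) and Lemma A.7(i), $\|\mathcal R(0)\|_F\le wN$. Since $\mathcal R(\xi)=(I+\mathrm i\xi\mathcal R(0))^{-1}\mathcal R(0)$, we get $\|\mathcal R(\xi)\|_F\le2wN$ for $|\xi|\le\xi_0$.

*High frequencies.* Balance and $d_i\le2$ give

$$\|Lu\|^2\le2\sum_{i,j}a_{ij}|u_i-u_j|^2=4\operatorname{Re}u^*Lu.\tag{A.16}$$

If $y=(\mathrm i\xi+L)u$, then $|\xi|\|u\|\le\|y\|+2\sqrt{\|y\|\|u\|}$. For $|\xi|\ge\xi_1$, it follows that $\|\mathcal R(\xi)\|\le Cw/|\xi|$, and hence $\|\mathcal R(\xi)\|_F^2\le CNw^2/\xi^2$.

*Intermediate frequencies.* Let $\xi_0\le|\xi|\le\xi_1$ and $\ell=\lfloor\min\{\xi_1/|\xi|,\,n/q_0\}\rfloor$. Then $30w\ell|\xi|\le\pi$ and $(\ell|\xi|)^{-1}\lesssim1$.

Take $M$ from Lemma A.6, and let $U=\mathcal V\setminus M$. Put

$$G=(\mathrm i\xi+L_{UU})^{-1},\qquad B(\xi)=A_{MM}+A_{MU}GA_{UM},\qquad S=\mathrm i\xi+\operatorname{diag}(d_v)_{v\in M}-B(\xi).$$

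Block inversion gives

$$(\mathrm i\xi+L)^{-1}=\begin{pmatrix}0&0\\0&G\end{pmatrix}+Z_1S^{-1}Z_2,\qquad Z_1=\begin{pmatrix}I\\GA_{UM}\end{pmatrix},\quad Z_2=\begin{pmatrix}I&A_{MU}G\end{pmatrix}.\tag{A.17}$$

The modulus of $G_{ij}$ is at most the expected time spent at $j$ before $\tau_M$, starting from $i$. This is at most $w$ by Lemma A.7(i), and it vanishes unless $i$ and $j$ are near. Thus $\|G\|_F^2\le w^2\Theta$.

The $(i,v)$ entry of $Z_1$ is $E_i[e^{-\mathrm i\xi\tau_M};\tau_M=\tau_v]$. Each row of $Z_1$ therefore has absolute sum at most 1. The entries of $Z_1Z_1^*$ have modulus at most 1 and vanish outside near pairs, so $\|Z_1^*Z_1\|_F^2=\|Z_1Z_1^*\|_F^2\le\Theta$. By balance, $L^T$ is the Laplacian of the reversed digraph, and the same argument gives $\|Z_2Z_2^*\|_F^2\le\Theta$. Hence

$$\|Z_1S^{-1}Z_2\|_F^2=\operatorname{tr}\big(Z_1^*Z_1\,S^{-1}Z_2Z_2^*(S^{-1})^*\big)\le\|S^{-1}\|^2\,\Theta.$$

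It remains to bound $S^{-1}$. We have

$$B_{vv'}(\xi)=\sum_ja_{vj}E_j[e^{-\mathrm i\xi\tau_M};\tau_M=\tau_{v'}].$$

Thus $|B_{vv'}(\xi)|\le B_{vv'}(0)$, and row $v$ of $B(0)$ sums to $d_v$. By reversal, so does column $v$. Bounding the off-diagonal terms with $2|u_vu_{v'}|\le|u_v|^2+|u_{v'}|^2$, we find

$$\operatorname{Re}u^*Su\ge\sum_{v\in M}\big(B_{vv}(0)-\operatorname{Re}B_{vv}(\xi)\big)|u_v|^2\ge\frac{(\ell\xi)^2}{25}\|u\|^2.$$

For the last inequality, keep only the arrow from $v$ into its loop. From there the walk next meets $M$ at $v$, so Lemma A.7(ii) applies.

Therefore $\|S^{-1}\|\lesssim1$, and (A.17) yields

$$\|\mathcal R(\xi)\|_F^2\lesssim\Theta\lesssim\min\{N^2,\ \kappa N/|\xi|\}.$$

The three ranges together bound the supremum. They also give $\int_{\mathbb R}\|\mathcal R(\xi)\|_F^2d\xi\lesssim\kappa N$, and Plancherel's identity completes the proof. ∎

**Lemma A.9** (Wei [18, Theorem 1.3], finite-dimensional case). *Let $X$ be an operator on a finite-dimensional complex Hilbert space with $\operatorname{Re}\langle Xu,u\rangle\ge0$ for all $u$. Put*

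$$\Psi=\inf\{\|(X-\mathrm i\xi)u\|:\xi\in\mathbb R,\ \|u\|=1\}.$$

*Then $\|e^{-sX}\|\le e^{\pi/2-\Psi s}$ for all $s\ge0$.*

**Proof of Theorem 3.1.** Partition $\mathcal V$ into intervals with lengths between $\sqrt{T_0}/4$ and $\sqrt{T_0}$. Each is a lane in itself, of width at most $r$. Summing (A.3) gives $N\le Cr\,T_0^{-\theta_r/2}g(\mathcal V)$. By Lemma A.2,

$$\int_0^\infty e^{-s/(2T_0)}\|P_s\|_F^2\,ds=h(\mathcal V)\ge c\,r^{-4}N^{1+\theta_r/8}.\tag{A.18}$$

This uses only (A1b).

The column sums of $P_s$ total $N$, and each is at most $8r^2(s+1)$. Therefore

$$\|\Pi P_s\|_F^2=\|P_s\|_F^2-\frac1N\|P_s^T\mathbf 1\|^2\ge\|P_s\|_F^2-8r^2(s+1).\tag{A.19}$$

Each column of $P_s-J$ has norm at least that of the corresponding column of $\Pi P_s$. By (A1a), there is at most one source, and its column in $\Pi P_s$ has squared norm at most $8r^2(s+1)$. Every other node has $Q_{jj}\ge d_j^2/(2r)\ge1/(2r)$. Hence

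$$2r\|(P_s-J)Q^{1/2}\|_F^2\ge\|P_s\|_F^2-16r^2(s+1).$$

Multiply by $e^{-s/(2T_0)}$ and integrate. The subtracted term contributes at most $Cr^2T_0^2=Cr^2\sqrt N$. This is negligible against (A.18), because $r\le\ln N$ and $N\ge N_0$. Since $\theta_r/8\ge10^{-2r-1}$, the bound on $H$ follows.

For the bound on $F$, let $i$ be the end of the line farther from the source, or either end if there is no source. Let $i'$ be the other end, and let $U$ be the set of nodes within distance $N/4$ of $i$. Then $U$ contains no source.

For $s\le s_*=N/(40r^2)$, the walk travels a mean distance of at most $N/20$. Thus $P_s(i,U)\ge4/5$ and $P_s(i',U)\le1/5$. The rows of $J$ are equal, so Cauchy–Schwarz gives

$$\|(P_s-J)Q^{1/2}\|_F^2\ge c/(rN)\qquad(s\le s_*).$$

With $y=s_*/\alpha$, it follows that $F\ge cr^{-5}(e^y-1)/y^2$. If $y\ge3\ln N$, this implies the claimed bound. Otherwise $\alpha\ge N/(120r^2\ln N)$, and $F\ge\alpha H$ gives it. ∎

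**Proof of Theorem 3.2.** By Lemma A.6(i), at most $w$ tracks pass through any column, so the construction never runs out of nodes. The same lemma shows that each node lies on one or two cycles. A connected union of directed cycles with distinct arrows is balanced and strongly connected. Each arrow stays within two adjacent columns, so its length is at most $2w+1=4k+5\le r$. Thus (A1) holds.

Since $Q\preceq2I$, Lemma A.8 gives $H\lesssim\kappa$.

Apply Lemma A.9 to the restriction of $L$ to $\mathbf 1^\perp$, and take $\alpha=1/\Psi=\sup_\xi\|\mathcal R(\xi)\|\lesssim N$. Then $\|P_s-J\|\le e^{\pi/2-s/\alpha}$, so $\alpha\lambda_2^*\ge1$. Since $P_s-J=(P_{s/2}-J)^2$,

$$e^{s/\alpha}\|P_s-J\|_F^2\le e^\pi\|P_{s/2}-J\|_F^2.$$

Integrating and using Lemma A.8 gives $F\lesssim\alpha\kappa\lesssim N\kappa$. Finally, $k\ge(r-8)/4$ implies $1/(2^k-1)\le2^{1-k}\le2^{3-r/4}$. ∎

**Proof of Corollary 3.1.** The quantity $H^*(N,r)$ is nonincreasing in $r$. Part (i) follows by applying Theorems 3.1 and 3.2 with fixed values of $r$.

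For (ii), the choice $r=\lceil6\ln\ln N\rceil$ gives $2^{3-r/4}\le8/\ln N$, so $H^*\lesssim1$. If $r\le0.2\ln\ln N$, then $10^{-2r-1}\ln N\ge0.1(\ln N)^{0.07}$, which exceeds any multiple of $\ln\ln N$ for large $N$. ∎

**Proof of Theorem 3.3.** Take $a_{ij}=\Gamma_{ij}$ for $i\ne j$. Then (A1b) holds, and $P_s=\sum_te^{-s}s^t\Gamma^t/t!$. Jensen's inequality gives

$$\int_0^\infty\|\Pi P_s\|_F^2\,ds\le\sum_t\|\Pi\Gamma^t\|_F^2\int_0^\infty\frac{e^{-s}s^t}{t!}\,ds=N\Delta(\Gamma).$$

The lower bound now follows from (A.18) and (A.19).

For $\mathcal G_{N,r}$, let $X=\int_0^\infty(P_s-J)(P_s-J)^Tds$, so that $LX+XL^T=\Pi$. Given $v$, put $v_s=P_s^Tv$. Applying (A.16) to the reversed digraph gives

$$v^TLXL^Tv=\int_0^\infty\|L^Tv_s\|^2ds\le4\int_0^\infty v_s^TLv_s\,ds=2\|\Pi v\|^2.$$

Hence $\Gamma=I-L/4$ satisfies

$$X-\Gamma X\Gamma^T=\tfrac14\Pi-\tfrac1{16}LXL^T\succeq\tfrac18\Pi.$$

Multiply by $\Gamma^t$ on the left and by its transpose on the right, sum over $t$, and take traces. Since $\Gamma$ commutes with $\Pi$, Lemma A.8 gives $N\Delta(\Gamma)\le8\operatorname{tr}X\lesssim\kappa N$. ∎
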